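# Geometric Rates and Vertical Backward Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foss and Tweedie showed that backward coupling of a Markov chain from one state has the same geometric rate as forward coupling, and that a skeleton of any uniformly ergodic chain can be coupled "vertically", from all states at once. We ask how much of the rate is lost in vertical coupling when the chain is updated one step at a time, by the best available rule. Under geometric drift at rate $\lambda$ and a strongly aperiodic one-step minorization, every level set of the drift function can be coupled from the past if $\lambda<1/e$. For each $\lambda>1/e$ there is such a chain for which every co-adapted coupling fails with positive probability, on every set carrying stationary mass outside one atom. Hence no change of scale can remove the subsampling from Kendall's theorem on dominated coupling. For uniformly ergodic chains on countable spaces, a uniform forward coupling exponent exceeding $A>1$ yields a vertical exponent of at least $A-1-\log A$, and this is sharp even for reversible chains. We also give worst-case results for countable chains minorized by a point mass, and for finite absorbing chains.

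*Keywords:* coupling from the past, stochastic recursive sequences, backward coupling, geometric ergodicity, co-adapted coupling, perpetuities

*AMS Subject classification:* 60J05, 60J10, 65C05

## 1 Introduction

The coupling-from-the-past (CFTP) algorithm of Propp and Wilson [13] draws exactly from the invariant measure of a Markov chain. It runs the chain from many starting points, with common random inputs, until all the paths have merged. A proof of convergence by coupling needs only two paths to merge. This paper is about the price of going from two paths to all of them.

We work with a transition law $P$ on a Borel subset $\mathsf X$ of a Polish space, with invariant probability measure $\pi$. The chain is geometrically ergodic if, in total variation,
$$\|P^n(x,\cdot)-\pi\|\le M(x)\rho^n \tag{1}$$
for some $\rho<1$ and finite $M$, and uniformly ergodic if $M$ can be taken bounded. It is simulated by a recursion $X_n=f(X_{n-1},\xi_n)$ with i.i.d. inputs. Many functions $f$ give the same $P$, and we are free to choose among them.

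Foss and Tweedie [6] studied two kinds of backward coupling. In the first, paths leave a single state at all times in the past. Their Theorem 6.3 shows that this costs at most one polynomial moment of the forward coupling time, and nothing in its geometric rate. In the second, *vertical*, kind, paths leave every state. Their Theorem 4.2 identifies uniform ergodicity as the condition for success. The coupling they construct is the multigamma coupler [12] of a skeleton $P^m$, so it requires access to the $m$-step law and is not a recursion for $P$ itself. This suggests looking for the vertical counterpart of their Theorem 6.3: how much of a geometric rate can a recursion for $P$ retain when a whole set of states has to be coupled?

The closest earlier work is that of Kendall [9]. From a drift inequality $PV\le\lambda V$ and Markov's inequality he dominated $\log V(X_n)$ by a $D/M/1$ queue, which is stable when $\lambda<1/e$. He deduced that every geometrically ergodic chain has a dominated CFTP algorithm after subsampling. He also gave a chain with $\lambda>1/e$ which cannot be dominated on the scale $V$, and remarked that another scale might still work. Our positive results start from his use of Markov's inequality, and our examples borrow his device of states which either continue or are sent to an atom. The main new ingredient is a matching lower bound for every co-adapted coupling. It shows that the constant $1/e$ is not an artifact of domination.

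After setting up the framework in Section 2, we solve in Section 3 an extremal problem for the time by which all paths have hit a given set. The worst case is described exactly by a perpetuity.

In Section 4 we assume geometric drift and a strongly aperiodic one-step minorization. The level sets of $V$ can then always be coupled forward if and only if $\lambda\le1/e$, and can always be coupled backward if and only if $\lambda<1/e$. For each $\lambda>1/e$ we find a chain with no co-adapted dominated coupling on any scale.

In Section 5 we treat uniformly ergodic chains on countable spaces. If pairs of paths couple with tails $e^{-An}$, uniformly in the starting points, the worst-case loss of exponent in vertical coupling is $1+\log A$ for $A>1$. For $A\le1$ the vertical exponent can be arbitrarily small. If $P^m(x,z)\ge\beta$ for one state $z$ and all $x$, with $\beta<1$ fixed, the best mean coupling time is $m^me^{O(m)}$ in the worst case, although the skeleton needs only $m/\beta$ steps. Section 6 gives the sharp dependence on the number of states for finite absorbing chains.

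Co-adapted couplings of two paths are known to be inefficient for some chains [3, 10], and a badly chosen recursion may fail to coalesce even on a finite space [7]. The obstruction here is different: in the examples of Sections 5 and 6 every recursion couples pairs quickly. Our lower bounds concern chains built for the purpose, and our upper bounds are existence results rather than practical algorithms.

## 2 Stochastic recursive sequences

By a *recursion* for $P$ we mean a stochastic recursive sequence in the sense of [2, 6]. This consists of a Borel function $f$ and an i.i.d. sequence $\{\xi_n\}_{n\in\mathbb Z}$, with values in a Polish space, such that $f(x,\xi_n)$ has law $P(x,\cdot)$ for every $x$. Its paths are
$$X_0^x=x,\qquad X_n^x=f(X_{n-1}^x,\xi_n),\quad n\ge1. \tag{2}$$
We write $\theta$ for the shift of the inputs, so that $\theta^{-n}X_n^x$ is the value at time $0$ of the path leaving $x$ at time $-n$. The probability space is taken complete, which makes events quantified over a Borel set of starting points measurable. Throughout, $\{U_n\}$ denotes an i.i.d. sequence, uniform on $(0,1)$.

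**Coupling of sets.** For a Borel set $C$ define the forward and backward coupling times
$$\tau_C=\min\{m\ge0: X_n^x=X_n^y\ \text{ for all } x,y\in C,\ n\ge m\},$$
$$\nu_C=\min\{m\ge0:\theta^{-n}X_n^x=\theta^{-k}X_k^y\ \text{ for all } x,y\in C,\ n,k\ge m\}.$$
For a singleton, $\nu_C$ is the minimal backward coupling time of [6]. At the other extreme, $T=\nu_{\mathsf X}$ is the vertical backward coupling time: the first $n$ for which $x\mapsto\theta^{-n}X_n^x$ is constant. By stationarity,
$$\mathsf P(\nu_C>n)\ge\mathsf P(\tau_C>n), \tag{3}$$
with equality when $C=\mathsf X$. As in [6, Section 3], we have $\theta\nu_C\le\nu_C+1$, so ergodicity of the inputs makes $\mathsf P(\nu_C<\infty)$ equal to zero or one.

**Co-adapted coupling.** Paths $\{X^x\}_{x\in C}$, with $X_0^x=x$, form a *co-adapted coupling* if they are adapted to a common filtration $\{\mathcal F_n\}$ and each $X_n^x$ has conditional law $P(X_{n-1}^x,\cdot)$ given $\mathcal F_{n-1}$. Recursions are co-adapted, as are rules which depend on time or on the whole past. The definition of $\tau_C$ is unchanged.

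Given a target set $K$, we also write
$$\sigma^x=\min\{n\ge0:X_n^x\in K\},\qquad \sigma_C=\sup_{x\in C}\sigma^x .$$

**Example 1: The $D/M/1$ queue** For $0<\lambda<1$ put $W_n=\log(\lambda/U_n)$ and
$$L_n=[L_{n-1}+W_n]^+ . \tag{4}$$
Since $\mathsf EW_n=1+\log\lambda$, this chain visits $0$ infinitely often when $\lambda\le1/e$. When $\lambda<1/e$, Loynes' scheme [11] gives the stationary solution $\bar L_n=\sup_{k\ge0}(W_{n-k+1}+\dots+W_n)$. There is then an $s\in(0,1)$ with $\rho=\mathsf Ee^{sW_1}=\lambda^s/(1-s)<1$. It follows that $\mathsf Ee^{s\bar L_0}\le1/(1-\rho)$, and that the time to reach $0$ from $l$ exceeds $n$ with probability at most $e^{sl}\rho^n$.

**Example 2: Word chains** The states are a point $0$ and a collection of finite or infinite words $x=(x_1,x_2,\dots)$ with letters in $(0,1]$, closed under deletion of the first letter. A nonempty word $x$ moves to $(x_2,x_3,\dots)$ with probability $x_1$, and otherwise to $0$. The empty word moves to $0$. We specify $P(0,\cdot)$ when it matters. With $K=\{0\}$,
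$$\mathsf P(\sigma^x>n)=x_1\cdots x_n \tag{5}$$
if $x$ has at least $n$ letters, and the probability is zero otherwise.

## 3 Simultaneous hitting times

If many paths are to reach $K$ together, their bad steps should occur at the same times. The first lemma arranges this, and is the form of Kendall's domination [9] that we need.

**Lemma 3.1** *Let $g:\mathsf X\to[0,\infty]$ be Borel. There is a recursion for $P$, with input a pair $(U,U')$ of independent uniform variables, such that*
$$g(f(x,u,u'))\le Pg(x)/u\qquad\text{for all }x\in\mathsf X,\ u,u'\in(0,1). \tag{6}$$
*Moreover, for each $x$ we have $g(f(x,U,U'))=q_x(U)$ a.s., where $q_x$ is nonincreasing.*

**Proof** Put $q_x(u)=\inf\{t\in[0,\infty]:P(x,\{g>t\})\le u\}$. Then $q_x(U)$ has the law of $g$ under $P(x,\cdot)$, and $uq_x(u)\le\int_0^uq_x\le Pg(x)$. Use $U'$ to draw from the conditional law of $P(x,\cdot)$ given $g=q_x(U)$. This can be done jointly measurably, by disintegration of kernels on Borel spaces [8].

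The set where (6) fails is Borel and has null $x$-sections. Choose points $y_k$ with $g(y_k)\to\inf g$, attaining the infimum if that is possible. On the exceptional set, redefine $f$ as the first $y_k$ with $g(y_k)\le Pg(x)$. $\square$

We call this the *$g$-ordered recursion*. The second lemma shows that, for word chains, no co-adapted coupling improves on one shared uniform variable per step.

**Lemma 3.2** *Let $J$ be countable. For $j\in J$ and $1\le i\le n$, let $B_{j,i}\in\mathcal F_i$ and $p_{j,i}\in[0,1]$ satisfy $\mathsf P(B_{j,i}\mid\mathcal F_{i-1})\ge p_{j,i}$ a.s. on $B_{j,1}\cap\dots\cap B_{j,i-1}$. Then*
$$\mathsf P\Big(\bigcup_j\bigcap_{i\le n}B_{j,i}\Big)\ge\mathsf P\Big(\bigcup_j\bigcap_{i\le n}\{U_i\le p_{j,i}\}\Big).$$

**Proof** Take the $U_i$ independent of $\mathcal F_n$. Let $G_k$ be the event that, for some $j$, the events $B_{j,i}$ occur for $i\le k$ and $U_i\le p_{j,i}$ for $k<i\le n$.

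Condition on $\mathcal F_{k-1}$ and $U_{k+1},\dots,U_n$. This determines the set $J'$ of indices meeting all these requirements with $i\ne k$. The conditional probability of $G_{k-1}$ equals $\sup_{j\in J'}p_{j,k}$, where $\sup\emptyset=0$. That of $G_k$ is the conditional probability of $\bigcup_{j\in J'}B_{j,k}$, which is at least this supremum. Hence $\mathsf P(G_n)\ge\dots\ge\mathsf P(G_0)$. $\square$

In particular, for any countable set $C$ of states of a word chain and any co-adapted coupling,
$$\mathsf P(\sigma_C>n)\ge\mathsf P(\text{some word }x\in C\text{ has }x_i\ge U_i\text{ for all }i\le n). \tag{7}$$

The two lemmas give matching bounds. Fix $A\ge0$ and define
$$h(x)=h_A(x)=\sum_{n\ge0}e^{An}\,\mathsf P(\sigma^x>n),\qquad Z_n=\sum_{j=0}^ne^{Aj}U_1\cdots U_j . \tag{8}$$
Thus $h_0$ is the mean hitting time, and $\mathsf Ee^{A\sigma^x}=1+(e^A-1)h(x)$ for $A>0$.

**Theorem 3.3** *Let $H\ge1$ and $C=\{h\le H\}$.*

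*(i) For any chain and any Borel set $K$, a recursion which is $h$-ordered outside $K$ satisfies*
$$\mathsf P(\sigma_C>n)\le\mathsf P(Z_n\le H),\qquad n\ge1.$$

*(ii) For the chain of all finite words with rational letters, and $K=\{0\}$, every co-adapted coupling satisfies the reverse inequality.*

**Proof** Outside $K$ we have $h=1+e^APh\ge1$. If $\sigma^x>n$, then (6) gives
$$h(X_{i-1}^x)\ge1+e^AU_i\,h(X_i^x),\qquad 1\le i\le n,$$
and $h(X_n^x)\ge1$. Iterating, $h(x)\ge Z_n$, which proves (i).

For (ii), (5) gives $h(x)=\sum_{j=0}^ne^{Aj}x_1\cdots x_j$ for a word of length $n$. If $Z_n<H$, rationals $x_i$ slightly larger than the $U_i$ therefore form a word in $C$. Since $\mathsf P(Z_n=H)=0$, the result follows from (7). $\square$

The perpetuity $Z_\infty$ is a.s. finite if $A<1$ and a.s. infinite if $A\ge1$, which is the source of the threshold below. When $A=0$, the variable $Z_\infty-1$ has the Dickman distribution (see [5]). So if the mean hitting times from a set are at most $H$, the best possible guarantee that $\sigma_C<\infty$ is the Dickman tail probability $\mathsf P(Z_\infty>H)$.

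## 4 Geometrically ergodic chains

We use the drift and minorization conditions in the form given by Baxendale [1], where they are shown to imply (1) with $M$ proportional to $V$. There are a Borel set $K$, a Borel function $V:\mathsf X\to[1,\infty)$, a probability measure $\varphi$, and constants $0<\lambda<1$, $b<\infty$, $\beta>0$ such that
$$PV\le\lambda V\ \text{ outside }K,\qquad PV\le b\ \text{ on }K, \tag{9}$$
$$P(x,\cdot)\ge\beta\varphi(\cdot)\ \text{ for }x\in K,\qquad\varphi(K)>0. \tag{10}$$
Convergence to $\pi$ is then uniform on each level set $\{V\le v\}$. By analogy with [6, Theorem 4.2] one might expect that such sets can always be coupled. This is true when the drift is strong enough.

**Theorem 4.1** *Suppose (9) and (10) hold. There is a recursion for $P$ such that, for every level set $C=\{V\le v\}$,*

*(i) if $\lambda\le1/e$, then $\tau_C<\infty$ a.s.;*

*(ii) if $\lambda<1/e$, then $\tau_C$ and $\nu_C$ have geometric tails.*

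**Proof** By restricting and renormalizing $\varphi$, decreasing $\beta$ and increasing $b$, we may assume that $\beta<1$ and that $\varphi$ is carried by $K\cap\{V\le b\}$. Let $R=P$ outside $K$ and $R=(P-\beta\varphi)/(1-\beta)$ on $K$, and let $f_R$ be the $V$-ordered recursion for $R$. Take $\xi=(U,U',Y)$, where $Y\sim\varphi$ is independent of $(U,U')$ and takes its values in $K\cap\{V\le b\}$. Put
$$f(x,\xi)=\begin{cases}f_R(x,U,U'),&x\notin K,\\ f_R(x,U/(1-\beta),U'),&x\in K,\ U<1-\beta,\\ Y,&x\in K,\ U\ge1-\beta.\end{cases}$$
This is a recursion for $P$, and by (6),
$$V(f(x,\xi))\le\lambda V(x)/U\ \text{ outside }K,\qquad V(f(x,\xi))\le b/U\ \text{ on }K. \tag{11}$$

Enlarging $C$, we may take $v\ge b/\lambda$. With $\ell(x)=\log^+(V(x)/v)$, (11) gives $\ell(X_n)\le[\ell(X_{n-1})+W_n]^+$. So along every path started in $C$, the value of $\ell$ is bounded by any nonnegative solution of (4). Whenever that solution is zero, all these paths are in $C$.

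Call step $n$ *good* if $U_n>\max(1-\beta,\sqrt\lambda)$. A good step sends all of $K$ to the point $Y_n\in K$, and outside $K$ it multiplies $V$ by at most $\sqrt\lambda$. Choose $m$ with $v\lambda^{(m-1)/2}<1$. Since $V\ge1$, during $m$ consecutive good steps every path from $C$ enters $K$ before the last step, and then follows the $Y_n$. Such a run therefore maps $C$ to one point. A zero of (4) followed by such a run is a renovating event in the sense of [2].

Now make a sequence of trials. At a zero of (4), inspect the next $m$ steps. If they are not all good, wait for the first zero at or after the end of these steps, and try again. The trials succeed independently with a fixed positive probability. If $\lambda\le1/e$ there are infinitely many zeros, and (i) follows.

If $\lambda<1/e$, use the stationary solution $\bar L$, and let $S$ be the time at which the first successful trial ends. By Example 1, the initial delay and the i.i.d. times between trials have exponential moments. Hence $S$ has a geometric tail. Since $\bar L$ bounds the paths leaving $C$ at all times, $\theta^{-n}S\le n$ implies $\nu_C\le n$. Thus $\mathsf P(\nu_C>n)\le\mathsf P(S>n)$, and (3) completes the proof. $\square$

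Beyond $1/e$ the conclusion fails, and in general it cannot be rescued by choosing other sets.

**Theorem 4.2** *For each $\lambda\in(1/e,1)$ there is a chain satisfying (9) and (10), with $K$ a single state $0$, which has the following property. Every Borel set $C$ with $\pi(C\setminus\{0\})>0$ contains a countable set $C'$ such that $\mathsf P(\tau_{C'}=\infty)>0$ under every co-adapted coupling. In particular, $\nu_C=\infty$ a.s. for every recursion.*

**Proof** Let $A=\log(1/\lambda)<1$. Since $\int_0^1\log u\,du=-1$, we can choose an integer $M$ with
$$\frac1M\sum_{k=1}^M\log\frac kM<-A.$$
Let $\mu$ be the law of an infinite word whose letters are i.i.d. and uniform on $\{1/M,2/M,\dots,1\}$. By the strong law, $h(x)=\sum_ne^{An}x_1\cdots x_n$ is finite for $\mu$-almost every $x$.

Take the word chain whose states are $0$ and the infinite words over this alphabet with $h<\infty$. Choose $H$ with $\mu(h\le H)>0$, and set
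$$P(0,\cdot)=\tfrac12\delta_0+\tfrac12\mu(\,\cdot\mid h\le H).$$
Then (9) holds with $V(x)=\mathsf Ee^{A\sigma^x}$, and (10) holds with $\varphi=P(0,\cdot)$. Deleting the first letter preserves $\mu$, so each $P^n(0,\cdot)$, and hence $\pi$, is absolutely continuous with respect to $\delta_0+\mu$. Our assumption on $C$ therefore gives $\mu(C)>0$.

For each finite word that begins some member of $C$, select one such member, and let $C'$ be the countable set selected. The word $(\lceil MU_i\rceil/M)_{i\ge1}$ has law $\mu$. When it belongs to $C$, there is for every $n$ a word $x\in C'$ with $x_i\ge U_i$ for all $i\le n$. So (7) gives $\mathsf P(\sigma_{C'}>n)\ge\mu(C)$ for all $n$.

Any one path visits $0$ infinitely often, so $\tau_{C'}<\infty$ implies $\sigma_{C'}<\infty$ a.s. Hence $\mathsf P(\tau_{C'}=\infty)\ge\mu(C)$. The last assertion follows from (3) and the zero-one law for $\nu_C$. $\square$

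A co-adapted dominating process in the sense of [9, Definition 3] supplies the objects described in the next result. Thus the subsampling in Kendall's theorem cannot in general be avoided, whatever scale is used.

**Corollary 4.3** *For the chain of Theorem 4.2 there do not exist a Borel function $\Lambda:\mathsf X\to\mathbb R$, a co-adapted coupling, and a stationary process $\{D_n\}$ adapted to the same filtration, such that*

*(a) the set $\{x:\Lambda(x)\le D_0\}$ is nonempty with positive probability;*

*(b) almost surely, the paths from this set satisfy $\Lambda(X_n^x)\le D_n$ for all $n$, and all agree from some finite time on.*

**Proof** Let $c$ be a median of $\Lambda$ under $\pi(\cdot\mid\mathsf X\setminus\{0\})$. By (a), some fixed $x$ has $\mathsf P(\Lambda(x)\le D_0)>0$. Given this event, $X_n^x$ has law $P^n(x,\cdot)$, which charges $\{\Lambda\ge c\}$ for large $n$. By (b) and stationarity, $\mathsf P(D_0\ge c)>0$.

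Conditioning on $\{D_0\ge c\}\in\mathcal F_0$ now gives a co-adapted coupling which merges $C=\{\Lambda\le c\}$ almost surely. Since $\pi(C\setminus\{0\})>0$, this contradicts Theorem 4.2. $\square$

At the critical rate, forward and backward coupling behave differently.

**Example 3: The case $\lambda=1/e$** Take the chain of finite rational words, with $A=1$ and $V(x)=\mathsf Ee^{\sigma^x}$. Choose any $P(0,\cdot)$ with $P(0,0)>0$ and $PV(0)<\infty$. Then (9) and (10) hold with $\lambda=1/e$. We show that for large $H$ the level set $C=\{h\le H\}$ has $\nu_C=\infty$ a.s., for every recursion.

Let $S_n=\sum_{i\le n}\log(eU_i)$, a centred random walk, and put $Z_n'=\sum_{j=0}^ne^{S_n-S_j}$. This is the formula for $h$ evaluated at the word $(U_n,\dots,U_1)$. If $0=N_0<N_1<\cdots$ are the strict descending ladder epochs, then
$$Z'_{N_k}\le1+\sum_{i=1}^k(N_i-N_{i-1})e^{S_{N_k}-S_{N_{i-1}}}\ \overset{d}{=}\ 1+\sum_{i=1}^k(N_i-N_{i-1})e^{S_{N_i}},$$
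by reversing the order of the ladder cycles. The last sum converges a.s. as $k\to\infty$. Indeed $S_{N_i}$ decreases linearly, while $N_i-N_{i-1}=e^{o(i)}$ because $\mathsf P(N_1>n)=O(n^{-1/2})$ [4, Section XII.7]. So for large $H$ and every $k$,
$$\mathsf P(Z_n'<H\text{ for some }n\ge k)\ge1/2.$$

When $Z_n'<H$, we can round $U_n,\dots,U_1$ up to rationals and append $k$ small letters to obtain a word of $C$. Apply Lemma 3.2 on a time interval $[-n',0]$, with $U_i$ assigned to the $i$th step from the end. Index the events by pairs $(n,x)$, where $k\le n\le n'$ and $x\in C$ has length $n+k$, and make no requirement on the steps before time $-n$. Letting $n'\to\infty$ shows that, with probability at least $1/2$, some $\theta^{-n}X_n^x$ with $n\ge k$ and $x\in C$ is a word of length $k$.

With probability at least $1/2$ this happens for infinitely many $k$, and then $\nu_C=\infty$. The zero-one law gives the claim. $\square$

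## 5 Uniformly ergodic chains

If $V$ is bounded, a run of good steps in the proof of Theorem 4.1 merges the whole space, whatever the value of $\lambda$. For uniformly ergodic chains we therefore look for the threshold in the speed of coupling. In this section $\mathsf X$ is countable.

For a recursion $f$ put $d_n=\sup_{x,y}\mathsf P(\tau_{\{x,y\}}>n)$, and define the forward and vertical exponents
$$\alpha(f)=-\lim_{n}\frac1n\log d_n,\qquad\gamma(f)=-\lim_n\frac1n\log\mathsf P(T>n).$$
Both limits exist by submultiplicativity. We have $\gamma(f)\le\alpha(f)$, with equality on finite spaces. By [6, Theorem 6.3], backward coupling from a single state has exponent at least $\alpha(f)$. Define
$$\psi(A)=A-1-\log A\ \text{ for }A>1,\qquad\psi(A)=0\ \text{ for }A\le1.$$

**Theorem 5.1** *(i) Suppose that $P$ is uniformly ergodic on a countable space, and that some recursion $f$ has $\alpha(f)>A>1$. Then there is a recursion $f'$ for $P$ with $\gamma(f')\ge\psi(A)$.*

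*(ii) For every $A>0$ and $\varepsilon>0$ there is an irreducible, reversible, uniformly ergodic chain on a countable space for which every recursion has*
$$\alpha(f)\ge A,\qquad\gamma(f)\le\psi(A)+\varepsilon.$$

**Proof** To prove (i) we keep $f$ on a large finite set and use an ordered recursion elsewhere. Take $B$ with $A<B<\alpha(f)$, and $c\ge1$ with $d_n\le ce^{-Bn}$ for all $n$. Choose $m\ge1$ so that
$$5c^2m\,e^{-B(m-1)}\le\tfrac12e^{-Am}, \tag{12}$$
and then a finite set $K$ with $\pi(K^c)\le e^{-Bm}$. The coupling inequality gives
$$P^j(x,K^c)\le\pi(K^c)+d_j\le2ce^{-Bj},\qquad 0\le j\le m. \tag{13}$$
Hence $\mathsf P(\sigma^x>m)\le\frac12e^{-Am}$ for all $x$, and $h=h_A$ is bounded by $H=2me^{Am}$. Enlarging the input, let $f'$ agree with $f$ on $K$ and be $h$-ordered outside $K$.

We first check that $f'$ still couples pairs quickly. Consider two of its paths, and let $j$ be the last time before $m$, if there is one, at which either is outside $K$. From time $j+1$ to time $m$ both are moved by $f$. So if they differ at time $m$, the $f$-paths issued from their positions at time $j+1$ have not met in $m-j-1$ steps. Given the past up to time $j+1$, this last event has probability at most $d_{m-j-1}$. By (12) and (13), under $f'$,
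$$\mathsf P(\tau_{\{x,y\}}>m)\le d_m+\sum_{j=0}^{m-1}4ce^{-Bj}d_{m-j-1}\le e^{-Am}.$$
Submultiplicativity gives $\mathsf P(\tau_{\{x,y\}}>n)\le e^{Am}e^{-An}$ for all $x,y,n$.

Next, Theorem 3.3 and Markov's inequality with $s=1-1/A$ give
$$\mathsf P(\sigma_{\mathsf X}>n)\le\mathsf P(e^{An}U_1\cdots U_n\le H)\le H^s\Big(\frac{e^{-As}}{1-s}\Big)^n=H^se^{-\psi(A)n}.$$
At the stopping time $\sigma_{\mathsf X}$, every path has passed through one of the space-time points in $K\times\{0,\dots,\sigma_{\mathsf X}\}$. So the paths occupy at most $|K|(\sigma_{\mathsf X}+1)$ states. By the strong Markov property,
$$\mathsf P(\tau_{\mathsf X}>n)\le\mathsf P(\sigma_{\mathsf X}>n)+\sum_{j=0}^n\mathsf P(\sigma_{\mathsf X}=j)\,|K|(j+1)\,e^{Am}e^{-A(n-j)}.$$
Since $\psi(A)<A$, this is $O(n^2e^{-\psi(A)n})$. As $T$ and $\tau_{\mathsf X}$ have the same law, (i) follows.

For (ii), choose $B>\max(A,1)$ with $\psi(B)<\psi(A)+\varepsilon$. The open set $\{u\in(0,1)^m:u_1\cdots u_m<e^{-Bm}\}$ is the union of the boxes $\{u\le w\}$ over its rational points $w$. Its volume is the probability that a Poisson variable of mean $Bm$ is less than $m$. So there is a finite set $G$ of such points whose boxes cover a volume
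$$p\ge\frac12\,e^{-Bm}\frac{(Bm)^{m-1}}{(m-1)!}.$$
By Stirling's formula we can fix $m$ with $-m^{-1}\log p<\psi(A)+\varepsilon$. Let $P_0$ be the word chain on all suffixes of finite concatenations of words from $G$, with $0$ absorbing. By (5), $P_0^n(x,\{0\}^c)\le e^{-B(n-2m)}$.

We now perturb $P_0$ to make it reversible. Let $D$ be the number of distinct letters, take $0<\delta<1$, and put $\eta=\delta/(2D)$. Give weight $w(0)=1$ to $0$ and weight $w(x)=\eta^{k+1}$ to each word of length $k$. These weights are summable, and $\sum_{y\ne x}w(y)P_0(y,x)\le\delta w(x)$ for all $x$. Define
$$P(x,y)=(1-\delta)\Big[P_0(x,y)+\frac{w(y)}{w(x)}P_0(y,x)\Big],\qquad y\ne x,$$
and place the remaining mass on the diagonal. Then $P$ is irreducible and reversible, and $P\ge(1-\delta)P_0$.

Two paths which are both at $0$ have met, so every recursion for $P$ has
$$d_n\le2e^{-B(n-2m)}+2n\delta.$$
For one large $n$ and all small $\delta$ this is at most $e^{-An}$. Hence $\alpha(f)\ge A$, and $P$ is uniformly ergodic.

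Finally, apply Lemma 3.2 over $km$ steps to the paths from concatenations of $k+l$ words of $G$, with probabilities $(1-\delta)x_i$. With probability at least $[(1-\delta)^mp]^k$, one of these paths is at a word of length $lm$ at time $km$. With at least the same probability this holds for infinitely many $l$, and then $\tau_{\mathsf X}>km$. Thus
$$\gamma(f)\le-m^{-1}\log p-\log(1-\delta),$$
which is less than $\psi(A)+\varepsilon$ for small $\delta$. $\square$

We next turn from tails to means. On a countable space, uniform ergodicity is equivalent to
$$P^m(x,z)\ge\beta,\qquad x\in\mathsf X, \tag{14}$$
for some state $z$, some $m\ge1$ and some $\beta\in(0,1)$. The skeleton construction of [6] couples in $m/\beta$ steps on average. A recursion for $P$ always succeeds as well, if suitably chosen, but it may need far longer.

**Theorem 5.2** *(i) If $\mathsf X$ is countable and (14) holds, there is a recursion with*
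$$\mathsf ET\le2(2m/\beta)^m+m^24^m/\beta^2 .$$

*(ii) For every $m$ and $\beta$ there is a countable chain satisfying (14) for which every recursion has $\mathsf ET\ge m!/(2\kappa^m)$, where $\kappa=-\log(1-\beta)$.*

**Proof** Let $K=\{z\}$ and $\eta=\beta/m$. Put $B_0=\{z\}$ and, for $j\ge1$,
$$B_j=\{x:\mathsf P(\sigma^x>j)\le(1-\eta)^j\}.$$
Then $B_m=\mathsf X$. For $x\in B_j\setminus\{z\}$, conditioning on the first step gives $(1-\eta)^j\ge(1-\eta)^{j-1}P(x,B_{j-1}^c)$, so $P(x,B_{j-1})\ge\eta$.

For $x\ne z$, take the least $j$ with $x\in B_j$, and let $Q(x,\cdot)$ be $P(x,\cdot)$ conditioned on $B_{j-1}$. Put $Q(z,\cdot)=P(z,\cdot)$. Since $\eta Q\le P$, we can write
$$P=\tfrac\eta2Q+(1-\tfrac\eta2)R,\qquad(1-\tfrac\eta2)R\ge\tfrac12P.$$
At each step, toss a coin which shows heads with probability $\eta/2$. Move all states independently, according to $Q$ on heads and $R$ on tails.

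The first run of $m$ heads ends after mean time $\sum_{i=1}^m(2/\eta)^i\le2(2m/\beta)^m$. Every path visits $z$ during the run, so at most $m+1$ distinct paths remain. Two distinct states $x,y$ move to $x',y'$ with probability at least $\frac14P(x,x')P(y,y')$. Comparing with two independent chains up to their first meeting, we see that any two paths meet within $m$ steps with probability at least $4^{-m}\beta^2$. Each of the at most $m$ remaining mergers thus takes mean time at most $m4^m/\beta^2$. This proves (i).

For (ii), take the word chain, with $z=0$ absorbing, on the finite rational words in which every $m$ consecutive letters have product at most $1-\beta$. It satisfies (14), and $\tau_{\mathsf X}=\sigma_{\mathsf X}$. The event on the right of (7) occurs whenever every $m$ consecutive terms of $U_1,\dots,U_n$ have product less than $1-\beta$. Therefore
$$\mathsf P(T\le n)\le n\,\mathsf P(U_1\cdots U_m\ge1-\beta)\le n\kappa^m/m!.$$
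Summing $\mathsf P(T>n)\ge(1-n\kappa^m/m!)^+$ over $n\ge0$ gives the result. $\square$

For fixed $\beta$, both bounds are of the form $m^me^{O(m)}$.

## 6 Finite chains

On a finite space no exponent is lost, and the threshold appears instead in the dependence on the number of states. Fix $A>0$. Call a sequence of chains *admissible* if the $N$th chain has at most $N$ states, including an absorbing state $0$, and with $K=\{0\}$,
$$\max_x\mathsf P(\sigma^x>n)\le c_Ne^{-An}\ \text{ for all }n,\qquad\log c_N=o(\log N). \tag{15}$$
Here $T$ has the law of $\sigma_{\mathsf X}$. A union bound shows that every recursion has $T\le(1/A+o(1))\log N$ with probability tending to one. A good recursion always improves this guarantee, replacing $A$ by
$$r(A)=-\log(1-A)\ \text{ for }A<1,\qquad r(A)=\infty\ \text{ for }A\ge1.$$

**Theorem 6.1** *Let $\varepsilon>0$.*

*(i) Every admissible sequence has recursions for which $\mathsf P\big(T>(1/r(A)+\varepsilon)\log N\big)\to0$.*

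*(ii) If $A<1$, there is an admissible sequence for which all recursions satisfy $\mathsf P\big(T>(1/r(A)-\varepsilon)\log N\big)\to1$.*

**Proof** For (i), take $0<a<\min(A,1)$ and $s=1/(1-a)$. By (15), $h=h_a$ is bounded by some $H=N^{o(1)}$. Use the $h$-ordered recursion. In the notation of Lemma 3.1, $I(u)=\int_0^uq_x\ge uq_x(u)$, so for $x\notin K$,
$$\mathsf E\big[h(X_1^x)^sU_1^{s-1}\big]=\int_0^1q_x(u)^su^{s-1}du\le\int_0^1q_x(u)I(u)^{s-1}du=\frac{(Ph(x))^s}{s}\le\frac{e^{-as}}{s}h(x)^s.$$
Iterating, and using $h\ge1$ outside $K$, we get
$$\mathsf E\big[(U_1\cdots U_n)^{s-1};\,\sigma^x>n\big]\le H^s(e^{-as}/s)^n.$$
Now $s-1=as$ and $\log s=r(a)$. So for any $\delta>0$,
$$\mathsf P(\sigma_{\mathsf X}>n)\le\mathsf P\big(U_1\cdots U_n<e^{-(1+\delta)n}\big)+NH^se^{-n(r(a)-\delta as)}.$$
Take $n=\lfloor(1/r(A)+\varepsilon)\log N\rfloor$. The first term tends to zero by the law of large numbers. The second does so if $a$ is close enough to $\min(A,1)$ and $\delta$ is then taken small.

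For (ii), the bound (7) reduces the problem to covering most of the unit cube by few boxes of small volume. This is a source coding problem for exponential variables. We use the decomposition of the exponential law from Verdú [14], together with Shannon's random coding argument.

Write $r=r(A)$. Let $Y_i$ be zero with probability $1-A$ and otherwise exponential with mean one. Let $D_i$ be exponential with mean $1-A$, all variables being independent. Laplace transforms show that $E_i=Y_i+D_i$ is exponential with mean one, so we may take $U_i=e^{-E_i}$. The joint law of the $n$-vectors $(Y,E)$ has density
$$\Gamma(y,z)=\prod_{i=1}^n\frac1{1-A}\exp\Big\{z_i-\frac{z_i-y_i}{1-A}\Big\}\mathbf 1\{y_i\le z_i\}$$
with respect to the product of its marginals, and $n^{-1}\log\Gamma(Y,E)\to r$ in probability.

Call $y$ *balanced* if $|y_1+\dots+y_k-Ak|\le n^{2/3}$ for all $k\le n$. Let $\mathcal T$ be the set of pairs $(y,z)$ with $y$ balanced and $0<\Gamma(y,z)\le e^{n(r+\delta)}$. Kolmogorov's inequality shows that $Y$ is balanced with probability tending to one. Hence $t(z)=\mathsf P((Y,E)\in\mathcal T\mid E=z)$ satisfies $t(E)\to1$ in probability.

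An independent copy $Y'$ of $Y$ has $\mathsf P((Y',z)\in\mathcal T)\ge e^{-n(r+\delta)}t(z)$. Take $M=\lceil e^{n(r+2\delta)}\rceil$ independent copies. The probability that none of them forms a pair in $\mathcal T$ with $E$ is at most $\mathsf E\exp\{-e^{\delta n}t(E)\}$, which tends to zero. So there is a deterministic list of at most $M$ balanced vectors such that, with probability tending to one, some $y$ in the list has $y_i\le E_i$ for all $i$.

Form the word chain on the suffixes of the words $(e^{-y_1},\dots,e^{-y_n})$ from this list, with $0$ absorbing, and take $n=\lfloor(\log N)/(r+3\delta)\rfloor$. For large $N$ it has at most $nM+2\le N$ states, and (15) holds with $c_N=\exp(2n^{2/3})$. By (7), $\mathsf P(T>n)\to1$ for all recursions. Taking $\delta$ small proves (ii). $\square$

The proof of (i) bounds $\sigma_{\mathsf X}$ for any target set $K$ satisfying (15), and absorption was used only to identify its law with that of $T$. We do not know whether (i) remains true for general finite chains when (15) is replaced by the same bound on $d_n$.
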